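\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Covh}{\widehat{\operatorname{Cov}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eCB}{\varepsilon_{\mathsf{CB}}}
\newcommand{\pihat}{\widehat{\pi}}
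\newcommand{\fhat}{\widehat{f}}
\newcommand{\psihat}{\widehat{\psi}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Action-Inclusive Interaction-Grounded Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose a learner never sees its reward and must recover it from feedback that also depends on the action it took. \citet{xie2022action} proposed the AI-IGL algorithm for this problem and bounded the suboptimality of its output. Much of their proof is spent estimating a ratio in order to decide which of two decoders is the right one. We give a short, self-contained proof that never estimates this ratio. It follows one number per action and uses one concentration inequality. The algorithm and the rate are unchanged. The printed theorem needs two corrections: a condition on the reward variance, which its proof uses without stating it, and a different sample threshold in one range of the baseline parameters. We prove the corrected theorem and show by counterexample that it is false if either correction is omitted.
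\end{abstract}

\section{Introduction}

In many interactive systems, such as brain-computer interfaces, a user reacts to each action but never reports a reward. Interaction-Grounded Learning (IGL), introduced by \citet{xie2021interaction}, asks for a good policy from such reactions alone. \citet{xie2022action} allowed the reaction to depend on the action as well as on the latent reward. Their algorithm, AI-IGL, fits a reward decoder for each action by maximizing a covariance, orients it with a baseline policy, and passes the decoded rewards to a contextual bandit oracle. Their main theorem says that the resulting policy is near-optimal.

Later work studies information-theoretic objectives \citep{hu2024information}, feedback that depends on the context \citep{maghakian2023personalized,zhang2024provably}, and multi-step problems \citep{zhang2026mdp}. These papers treat other algorithms under other assumptions, and to our knowledge the original analysis of AI-IGL is still the only one. Its longest part concerns the orientation step. It introduces four population and empirical ratios, controls their numerators and denominators separately, perturbs a quotient, and then treats each orientation in turn. We therefore ask:
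\begin{quote}\em\centering
Can the decoder returned by AI-IGL be certified directly, without following the test that oriented it?
\end{quote}

It can. Whichever way the test goes, the returned decoder scores no more than its complement on the baseline. This comparison has no denominator, and a square-root form of the Chernoff bound carries it from the sample to the population. The same bound handles the covariances and the action counts, so it is the only probabilistic tool we need. What remains concerns a single number in $[-1,1]$, the \emph{slope} of the returned decoder. The covariance objective puts the slope near $\pm1$, and the baseline keeps it away from $-1$.

The algorithm, the assumptions and the plan of decoding, orienting and calling an oracle are due to \citet{xie2022action}. The slope comes from \citet{xie2021interaction}, and the underlying view of conditional independence as label noise goes back to co-training \citep{blum1998combining}. Factorizations of the covariance appear in \citet{parisi2014ranking} and \citet{xie2022action}. The square-root bound is due to \citet{okamoto1959some} for the binomial law, and extends to bounded variables by the convexity argument of \citet{hoeffding1963probability}. We reprove all that we use. Our contribution is the shorter way of combining these ingredients, together with two counterexamples which show that the theorem cannot be proved exactly as printed.

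Section~\ref{sec:background} gives the setting and Section~\ref{sec:slope} the two properties of the slope that we need. Section~\ref{sec:main} states the algorithm and its guarantee. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:discussion} compares the two proofs. Appendix~\ref{sec:proofs} contains the whole proof.

\section{Background}
\label{sec:background}

\paragraph{Interaction-Grounded Learning}
A context $x\sim d_0$ is drawn and an action $a$ is chosen from a set $\Acal$ of size $K\ge2$. The environment produces a reward $r\in\{0,1\}$ with mean $R(x,a)$, and a feedback vector $y$. The learner sees only $(x,a,y)$. The value of a policy is $V(\pi)\coloneqq\E_{d_0\times\pi}[r]$, and $\pi^\star$ maximizes $V$ over a class $\Pi$. The dataset $\Dcal$ consists of $n$ independent interactions with uniformly random actions. The learner has a class $\Fcal$ of predictors $f(x,a)\in[0,1]$ and a class $\Psi$ of decoders $\psi(y,a)\in[0,1]$. We take both to be finite until Appendix~\ref{sec:infinite}.

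We write $\E_a$, $\Var_a$ and $\Cov_a$ for moments when $x\sim d_0$ and action $a$ is played. We write $\Eh_a$ for the average over the $n_a$ samples with action $a$. Under these symbols the argument $a$ of $f$ and $\psi$ is omitted.

\paragraph{IGL with action-inclusive feedback}
The following are Assumptions 2--4 of \citet{xie2022action}.

\begin{assumption}[Context conditional independence]
\label{asmp:ci}
Given $(a,r)$, the feedback $y$ is independent of $x$.
\end{assumption}

\begin{assumption}[Separability]
\label{asmp:sep}
If $\psi\in\Psi$ then $1-\psi\in\Psi$. For each action $a$ there are $\psi^\star\in\Psi$ and $f^\star\in\Fcal$ with
\[
\E_a[\psi^\star\mid r=1]-\E_a[\psi^\star\mid r=0]=1,
\qquad
\bigl|\E_a[f^\star\mid r=1]-\E_a[f^\star\mid r=0]\bigr|\ge\Delta_\Fcal>0 .
\]
\end{assumption}

\begin{assumption}[Baseline policies]
\label{asmp:base}
For each action $a$ the learner knows a policy $\pi^a_{\mathrm{bad}}$ such that $w_a(x)\coloneqq\pi^a_{\mathrm{bad}}(a|x)$ satisfies
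\[
\E_a[w_a]\ge c_m>0,
\qquad
\E_a[w_a r]\le(\tfrac12-\eta)\,\E_a[w_a],\quad\text{where }\eta>0 .
\]
\end{assumption}

The conditioning in Assumption~\ref{asmp:sep} presupposes $\Var_a(r)>0$. Like \citet{xie2022action}, we state the algorithm for baselines whose reward rate is below $\frac12$. If the rate for some action is known to be at least $\frac12+\eta$, apply the analysis of that action to $1-r$ and use the complement of the resulting decoder.

\section{A One-dimensional Perspective on Latent Reward}
\label{sec:slope}

For an action $a$ and a decoder $\psi$, define the \emph{slope}
\[
\lambda_a(\psi)\coloneqq\E_a[\psi\mid r=1]-\E_a[\psi\mid r=0]\in[-1,1].
\]
Complementing a decoder negates its slope, so by Assumption~\ref{asmp:sep} the class $\Psi$ contains decoders of slopes $1$ and $-1$. The slope determines how a decoder covaries with the context, and it bounds the decoding error at every context.

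\begin{proposition}
\label{prop:slope}
Under Assumption~\ref{asmp:ci}, for all $a$, $f$, $\psi$ and $x$,
\begin{align}
\Cov_a(f,\psi)&=\lambda_a(\psi)\,\Cov_a(f,r),\label{eq:cov}\\
\bigl|\E_a[\psi\mid x]-R(x,a)\bigr|&\le1-\lambda_a(\psi).\label{eq:point}
\end{align}
\end{proposition}

By \eqref{eq:cov}, the largest covariance available for action $a$ is
\[
\gamma_a\coloneqq\max_{f\in\Fcal}|\Cov_a(f,r)|,
\qquad\text{and we set}\qquad
\gamma\coloneqq\min_{a\in\Acal}\gamma_a .
\]
Since $r$ is binary, $\Cov_a(f,r)=\Var_a(r)\,(\E_a[f\mid r=1]-\E_a[f\mid r=0])$. Assumption~\ref{asmp:sep} therefore gives
\begin{equation}
\label{eq:gamma}
\gamma\ge\Delta_\Fcal\min_{a\in\Acal}\Var_a(r)>0 .
\end{equation}

\section{Main Algorithm and Guarantee}
\label{sec:main}

Algorithm~\ref{alg:aiigl} is AI-IGL in our notation. Its objective is the empirical covariance\footnote{\citet{xie2022action} write the objective with indicators of the action inside empirical means. These must be read as means over the samples with that action, as in their population objective and their proof. With means over all $n$ samples, the constant pair $f=\psi=1$ would be optimal whenever $n_a\le n/2$.}
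\[
\Covh_a(f,\psi)\coloneqq\Eh_a[f\psi]-\Eh_a[f]\,\Eh_a[\psi].
\]
Line~\ref{line:test} is the original test $\Eh_a[w_a\psihat_a]/\Eh_a[w_a]>\frac12$ with the denominator cleared. Ties in line~\ref{line:erm}, and the case $n_a=0$, may be resolved arbitrarily.

\begin{algorithm}[ht]
\caption{AI-IGL \citep{xie2022action}}
\label{alg:aiigl}
\textbf{Input:} data $\Dcal$ and baseline policies $\pi^a_{\mathrm{bad}}$.
\begin{algorithmic}[1]
\For{$a\in\Acal$}
\State\label{line:erm} Choose $(\fhat_a,\psihat_a)\in\argmax_{(f,\psi)\in\Fcal\times\Psi}\Covh_a(f,\psi)$.
\State\label{line:test} Set $\psi'_a\gets1-\psihat_a$ if $\Eh_a[w_a\psihat_a]>\Eh_a[w_a(1-\psihat_a)]$, and $\psi'_a\gets\psihat_a$ otherwise.
\EndFor
\State Return the policy $\pihat$ that a contextual bandit oracle computes from $\Dcal$ with rewards $\psi'_a(y,a)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical guarantees}
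As in the original analysis, the oracle is judged on the rewards it is given.

\begin{definition}[Oracle error]
With the decoders $\psi'_a$ held fixed, let $V'(\pi)\coloneqq\E_{d_0\times\pi}[\psi'_a(y,a)]$. The oracle error is $\eCB\coloneqq\max_{\pi\in\Pi}V'(\pi)-V'(\pihat)$.
\end{definition}

For a failure probability $\delta\in(0,1)$, let $d\coloneqq\log(10K|\Fcal||\Psi|/\delta)$. This is the complexity $d_{\Fcal,\Psi}$ of \citet{xie2022action}, with $\delta$ shared among the $K$ actions.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{asmp:ci}--\ref{asmp:base} hold. If $\displaystyle n\ge\frac{800\,Kd}{\eta^2\min\{\gamma^2,c_m\}}$, then with probability at least $1-\delta$,
\[
V(\pi^\star)-V(\pihat)\le\frac{48}{\gamma}\sqrt{\frac{Kd}{n}}+\eCB .
\]
\end{theorem}

The proof of \citet{xie2022action} takes $\Var_a(r)=(K-1)/K^2$, which is at least $1/(2K)$. Substituting this in \eqref{eq:gamma} gives their theorem in its original form.

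\begin{corollary}[Main theorem of \citealp{xie2022action}, corrected]
\label{cor:main}
Let Assumptions~\ref{asmp:ci}--\ref{asmp:base} hold, and let $\Var_a(r)\ge1/(2K)$ for all $a$. If
\begin{equation}
\label{eq:threshold}
n\ge\frac{3200\,K^3d}{(\min\{\eta\Delta_\Fcal,\;K\eta\sqrt{c_m}\})^2},
\end{equation}
then with probability at least $1-\delta$,
\[
V(\pi^\star)-V(\pihat)\le\frac{96}{\Delta_\Fcal}\sqrt{\frac{K^3d}{n}}+\eCB .
\]
Unless $\eta^2<c_m<(\Delta_\Fcal/K)^2$, the term $K\eta\sqrt{c_m}$ in \eqref{eq:threshold} may be replaced by $Kc_m$.
\end{corollary}

Apart from unspecified constants, the printed theorem differs from Corollary~\ref{cor:main} in two ways. It omits the variance condition, and it has $Kc_m$ for all values of the parameters. Section~\ref{sec:examples} shows that each of these makes the statement false. The second difference does not arise for the uniform baseline used in the original experiments, where $c_m=1/K$.

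\begin{proof}[Proof Sketch]
Let $\eps\coloneqq2\sqrt{Kd/n}$ and $\kappa\coloneqq12\eps/\gamma$. Let $\Hcal_a$ consist of the functions $f$, $\psi$, $f\psi$ and $w_a\psi$ with $f\in\Fcal$ and $\psi\in\Psi$. The first lemma contains all the probability in the proof.

\begin{lemma}[Square-root deviations]
\label{lem:dev}
If $n\ge4Kd$, then with probability at least $1-\delta$,
\begin{equation}
\label{eq:dev}
\Bigl|\sqrt{\Eh_a[h]}-\sqrt{\E_a[h]}\Bigr|\le\eps
\qquad\text{for all $a\in\Acal$ and $h\in\Hcal_a$.}
\end{equation}
\end{lemma}

The second lemma is deterministic. Line~\ref{line:erm} forces $|\lambda_a(\psi'_a)|\ge1-\kappa$, and line~\ref{line:test} forces $\lambda_a(\psi'_a)>-(1-\kappa)$.

\begin{lemma}[Locating the slope]
\label{lem:slope}
If Assumptions~\ref{asmp:ci}--\ref{asmp:base} and \eqref{eq:dev} hold, and $\kappa+2\eps/\sqrt{c_m}<\eta$, then $\lambda_a(\psi'_a)\ge1-\kappa$ for every $a$.
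\end{lemma}

By \eqref{eq:point}, the decoded value of every policy is then within $\kappa$ of its true value. Appendix~\ref{sec:proofs} gives all the details.
\end{proof}

\section{Why the Corrections Are Needed}
\label{sec:examples}

In both examples $K=2$, the class $\Fcal$ contains only $f(x,a)=x$, and $n\to\infty$. The oracle is arbitrary subject to $\eCB=o(1)$, which \citet{xie2022action} require. Assumption~\ref{asmp:ci} holds by construction. For any fixed $\delta$ and any choice of the hidden constants, the printed sample threshold is eventually met and the printed bound tends to zero.

The original proof infers $\Var_a(r)=(K-1)/K^2$ from the fact that actions are uniformly random. This is correct for classification with balanced classes, but in general the variance can be arbitrarily small.

\begin{example}[Failure without the variance condition]
Let $x=1$ with probability $n^{-2}$, and otherwise let $x$ be uniform on $\{0,\frac12\}$. Let $R(x,1)=\mathbf 1(x=1)$ and $R(x,2)=x/4$. The feedback is $y=(r,\xi)$, where $\xi$ is independent and uniform on $[0,1]$, and $\Psi=\{r,1-r,\xi,1-\xi\}$. The two constant policies form $\Pi$ and serve as baselines, with $c_m=1$ and $\eta=\frac14$. For either action, $r=1$ implies $x\ge\frac12$, while $\E[x]\le\frac13$ for $n\ge3$. So Assumption~\ref{asmp:sep} holds with $\Delta_\Fcal=\frac16$.

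With probability tending to one, the contexts seen with action 1 include $0$ and $\frac12$ but not $1$. Then $r$ and $1-r$ have empirical covariance zero with $f$, while almost surely one of $\xi$ and $1-\xi$ has positive empirical covariance. The decoded value of action 1 is therefore $\frac12$. For action 2 we have $\Cov_2(f,r)\to\frac1{64}$, $\Cov_2(f,\xi)=0$ and $\E_2[r]\to\frac1{16}$. By Chebyshev's inequality, with probability tending to one the algorithm selects and keeps the decoder $r$ for this action. The oracle then returns action 1, whose true value is $n^{-2}$. The suboptimality tends to $\frac1{16}$ in probability.
\end{example}

The second correction concerns the original bound on the perturbation of a quotient, whose leading term does not account for a denominator as small as $c_m$.

\begin{example}[Failure of the threshold with $Kc_m$]
Let $c_m,\eta\to0$ with $nc_m\to\infty$ and $nc_m\eta^2\to0$. For instance take $c_m=\eta=n^{-2/5}$, for which the printed threshold is $O(n^{4/5})$. Let $x$ take each of the values $\frac12\pm\eta$ with probability $c_m$, and otherwise be uniform on $\{0,1\}$. Let $R(x,1)=x$, $R(x,2)=1-x$, $y=r$ and $\Psi=\{r,1-r\}$. Both actions have $\Var_a(r)=\frac14=(K-1)/K^2$. The gap for $f$ in Assumption~\ref{asmp:sep} is $4\Var(x)\ge1-2c_m$, so we may take $\Delta_\Fcal=\frac12$. The baseline for $a$ plays $a$ exactly when $R(x,a)=\frac12-\eta$, so Assumption~\ref{asmp:base} holds. Let $\Pi$ consist of the policy that plays action 1 exactly when $x>\frac12$, and its opposite. Their values tend to $1$ and $0$.

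For each action, line~\ref{line:test} examines about $nc_m/2$ independent rewards of mean $\frac12-\eta$. It returns $1-r$ if more than half of them equal one. Since $\eta\sqrt{nc_m}\to0$, the central limit theorem shows that this has probability tending to $\frac12$. Given the contexts and actions, the two tests are independent. So with probability tending to $\frac14$, both decoders equal $1-r$ and the oracle returns the worse policy. Its suboptimality tends to $1$.
\end{example}

\section{Discussion}
\label{sec:discussion}

The main saving over \citet{xie2022action} is in symmetry breaking. Working with the decoder after the test removes the two cases. Comparing it with its complement on the square-root scale removes the empirical ratios and the perturbation of a quotient. It also gives the threshold $1/(c_m\eta^2)$, which the second example shows to be of the right order. There are three smaller savings. Conditioning on $x$ replaces the expansion of the objective in four conditional means. The single inequality \eqref{eq:point} serves for both the baseline and the final policy. The single concentration bound replaces the separate estimates for the objective, the baseline and the action counts.

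The first example shows a weakness of the covariance objective itself: when an action is almost never rewarded, noise can score higher than the true decoder. An objective that penalizes the variance of the decoder might avoid this, and we leave that question open.

\clearpage
\appendix

\begin{center}
{\LARGE Appendix}
\end{center}

\section{Detailed Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:slope}]
Write $\psi_j=\E_a[\psi\mid r=j]$, $\lambda=\psi_1-\psi_0$ and $R=R(x,a)$. Assumption~\ref{asmp:ci} gives $\E_a[\psi\mid x,r]=\psi_0+\lambda r$. Taking the covariance with $f$, which is a function of $x$, gives \eqref{eq:cov}. Averaging over $r$ gives
\[
\bigl|\E_a[\psi\mid x]-R\bigr|=\bigl|\psi_0(1-R)-(1-\psi_1)R\bigr|\le\psi_0+(1-\psi_1)=1-\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $\bar Z$ be the average of $m$ independent copies of a variable $Z\in[0,1]$ with mean $s>0$. For $t>0$ put $u=\sqrt{t/s}$. By convexity, $\E[u^Z]\le1+(u-1)s\le e^{(u-1)s}$. Markov's inequality and $\log u\ge1-1/u$ give
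\[
\Pr\bigl(u^{m\bar Z}\ge u^{mt}\bigr)\le\exp\bigl(m(u-1)s-mt(1-1/u)\bigr)=\exp\bigl(-m(\sqrt t-\sqrt s)^2\bigr).
\]
The event on the left is $\bar Z\ge t$ if $t>s$, and $\bar Z\le t$ if $t<s$. Taking $\sqrt t=\sqrt s\pm\sqrt{d/m}$ yields
\begin{equation}
\label{eq:okamoto}
\Pr\Bigl(\bigl|\sqrt{\bar Z}-\sqrt s\bigr|>\sqrt{d/m}\Bigr)\le2e^{-d}.
\end{equation}
(The lower tail is empty if $\sqrt s\le\sqrt{d/m}$, and \eqref{eq:okamoto} is trivial if $s=0$.)

Apply \eqref{eq:okamoto} to the indicator of each action. Outside the exceptional events, $\sqrt{n_a/n}\ge\sqrt{1/K}-\sqrt{d/n}\ge\frac12\sqrt{1/K}$, so $\sqrt{d/n_a}\le\eps$. Conditionally on the sequence of actions, the $n_a$ samples with action $a$ are i.i.d., so \eqref{eq:okamoto} applies to each $h\in\Hcal_a$ with $m=n_a$. Since $|\Hcal_a|\le4|\Fcal||\Psi|$, the total failure probability is at most $2K(1+4|\Fcal||\Psi|)e^{-d}\le\delta$.
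\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Fix $a$ and let $\lambda=\lambda_a(\psi'_a)$, so that $\psihat_a$ has slope $\pm\lambda$. Both roots in \eqref{eq:dev} are at most one, so $|\Eh_a[h]-\E_a[h]|\le2\eps$ on $\Hcal_a$. Hence $|\Covh_a-\Cov_a|\le6\eps$ on $\Fcal\times\Psi$. Some pair has covariance $\gamma_a$, so line~\ref{line:erm} and \eqref{eq:cov} give
\[
\gamma_a-12\eps\le\Cov_a(\fhat_a,\psihat_a)\le|\lambda|\,\gamma_a,
\qquad\text{and therefore}\qquad|\lambda|\ge1-\kappa .
\]

Line~\ref{line:test} guarantees $\Eh_a[w_a\psi'_a]\le\Eh_a[w_a(1-\psi'_a)]$, and both functions lie in $\Hcal_a$. With $q\coloneqq\E_a[w_a\psi'_a]/\E_a[w_a]$, inequality \eqref{eq:dev} turns this into $\sqrt q-\sqrt{1-q}\le2\eps/\sqrt{c_m}$. Multiplying by $\sqrt q+\sqrt{1-q}\le2$ gives $q\le\frac12+2\eps/\sqrt{c_m}$. Now apply \eqref{eq:point} to $1-\psi'_a$, whose slope is $-\lambda$, and average over $x$ with weight $w_a$. By Assumption~\ref{asmp:base},
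\[
1-q\le(\tfrac12-\eta)+(1+\lambda),
\qquad\text{and therefore}\qquad
1+\lambda\ge\eta-2\eps/\sqrt{c_m}>\kappa .
\]
So $\lambda>-(1-\kappa)$. Together with $|\lambda|\ge1-\kappa$, this gives $\lambda\ge1-\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $n$ gives $n\ge4Kd$ and, since $800>28^2$, also $14\eps<\eta\min\{\gamma,\sqrt{c_m}\}$. Hence $\kappa+2\eps/\sqrt{c_m}<\eta$. By the two lemmas, with probability at least $1-\delta$ every $\psi'_a$ has slope at least $1-\kappa$. Averaging \eqref{eq:point} over $(x,a)\sim d_0\times\pi$ gives $|V'(\pi)-V(\pi)|\le\kappa$ for every policy $\pi$. Thus
\[
V(\pi^\star)-V(\pihat)\le V'(\pi^\star)-V'(\pihat)+2\kappa\le\eCB+\frac{48}{\gamma}\sqrt{\frac{Kd}{n}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By \eqref{eq:gamma}, $\gamma\ge\Delta_\Fcal/(2K)$. Substituting this in Theorem~\ref{thm:main} gives the threshold and the bound. For the last claim, $c_m\le\eta^2$ implies $K\eta\sqrt{c_m}\ge Kc_m$, and $c_m\ge(\Delta_\Fcal/K)^2$ implies $K\eta\sqrt{c_m}\ge\eta\Delta_\Fcal$. In either case the threshold with $Kc_m$ implies \eqref{eq:threshold}.
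\end{proof}

\section{Infinite Function Classes}
\label{sec:infinite}

Finiteness was needed only for the union bound in Lemma~\ref{lem:dev}. For infinite classes, define $\gamma_a$ as a supremum and assume that the maximum in line~\ref{line:erm} is attained. Let $\Fcal_0\subseteq\Fcal$ and $\Psi_0\subseteq\Psi$ be finite $\frac1n$-covers in the supremum norm, and define $d$ with $|\Fcal_0||\Psi_0|$ in place of $|\Fcal||\Psi|$. Each $h\in\Hcal_a$ is within $2/n$ of a function built from the covers. Since $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$ and $Kd\ge2$, Lemma~\ref{lem:dev} for the covers gives \eqref{eq:dev} for the full classes with $\eps+2\sqrt{2/n}\le2\eps$ in place of $\eps$. Theorem~\ref{thm:main} and Corollary~\ref{cor:main} therefore hold with $4d$ in place of $d$.

One may also start from any additive bound $|\Eh_a[h]-\E_a[h]|\le2\eps$ on $\Hcal_a$, such as one given by Rademacher complexity. Line~\ref{line:test} then gives $q\le\frac12+2\eps/c_m$ directly. The rest of the proof is unchanged, and yields $V(\pi^\star)-V(\pihat)\le24\eps/\gamma+\eCB$ whenever $14\eps<\eta\min\{\gamma,c_m\}$.

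\end{document}
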